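# Markov Policies Incur Only an Additive Delay in Safe Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

The safe reward-free algorithm SWEET of Huang, Yang and Liang explores with a Markov policy that maximizes a truncated value function under an expected-cost constraint. The probability of reaching a set of unknown states is a special case of this objective. We ask how much is lost by requiring the policy to be Markov, and we determine the worst case exactly. If the safety margin is $\Delta$ and some safe policy has truncated value $F$, then some safe Markov policy has truncated value at least

$$\frac{F\Delta}{\min\{1,\,F+\Delta\}}.$$

This holds for any horizon and any number of states and constraints. It is optimal for every $F$ and $\Delta$, even with one constraint and even if mixtures of Markov policies are allowed. Thus memory shortens the expected wait for a discovery by at most $1/\Delta$ episodes, and the saving can be arbitrarily close to that amount. The usual Markov policy with matching occupancy measure does not achieve the bound: contrary to a lemma used in the analysis of SWEET, the truncated value function is not concave over Markov policies. Our construction replaces that lemma and validates the termination rule of SWEET in finite MDPs.

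## 1 Introduction

In reward-free reinforcement learning, an agent gathers data before it knows its task (Jin et al., 2020). A standard approach is to steer toward poorly known states by maximizing a clipped sum of uncertainty bonuses (Kaufmann et al., 2021; Ménard et al., 2021). Huang et al. (2023) further require the expected cost of every episode to stay below a threshold. Their algorithm, SWEET, maximizes such a *truncated value function* over Markov policies that are certified to be safe.

Markov policies suffice when there are constraints but no truncation (Altman, 1999). By dynamic programming, they also suffice when there is truncation but no constraint. When both are present, the agent has two reasons to remember its past.

- **Saturation.** Once an episode has reached an unknown state, further visits add nothing to its truncated value, but they still use up the safety budget.
- **Retreat.** A robot that crosses a hazardous corridor to inspect a site should then come back. Its position and the time need not reveal which way it is going.

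This raises a question: *how much exploration does a safe agent give up by being Markov?*

**Main contributions.** Let $F$ and $M$ be the largest truncated values of a safe policy and of a safe Markov policy, and let $\Delta$ be the safety margin.

- First, we construct a safe Markov policy, called RELAY, which shows that $1/M\le 1/F+1/\Delta$. It also shows that $M$ is at least $\Delta$ times the unconstrained optimum.
- Second, we prove that the resulting bound is exact for all $F$ and $\Delta$. The hard instance is a birth–death chain with separated time scales, in which neither the clock nor an initial coin toss can replace one bit of memory.
- Finally, we give a counterexample to the concavity of the truncated value function asserted in Lemma 3 of Huang et al. (2023). We prove without concavity that SWEET's termination rule is valid in finite MDPs. In the tabular case, its threshold can even be enlarged by a factor $\Delta^{-1/2}$.

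## 2 Preliminaries and problem formulation

### 2.1 Episodic Markov decision processes

We consider a finite MDP with $S$ states, $A$ actions, horizon $H$, kernels $P_h$ and fixed initial state $s_1$. A *policy* $\nu$ maps each history $\omega_h=(s_1,a_1,\dots,s_h)$ to a distribution over actions. It is *Markov* if this distribution depends only on $(h,s_h)$. Markov policies may therefore randomize and depend on time.

The mixture $\gamma\nu\oplus(1-\gamma)\nu'$ follows $\nu$ for the whole episode with probability $\gamma$, and follows $\nu'$ otherwise. We identify it with a history-dependent policy that has the same trajectory law.

The occupancy measure of $\nu$ is $d^\nu_h(s,a)=\mathbb P^\nu(s_h=s,a_h=a)$. Two policies are *equivalent* if their occupancy measures agree. Every policy is equivalent to a Markov policy (Derman & Strauch, 1966; Altman, 1999, Theorem 6.1). We write $V^\nu_c=\mathbb E^\nu\sum_h c_h(s_h,a_h)$. A cost $c\ge0$ is *normalized* if this sum is at most 1 on every possible trajectory.

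### 2.2 Safe exploration with a truncated value function

Fix a finite utility $u_h(s,a)\ge0$, which need not be normalized.

**Definition 1 (Truncated value function).** Set $\bar V^\nu_{H+1}=0$ and

$$\bar V^\nu_h(\omega_h)=\min\Big\{1,\ \mathbb E^\nu\big[u_h(s_h,a_h)+\bar V^\nu_{h+1}(\omega_{h+1})\,\big|\,\omega_h\big]\Big\},\qquad \bar V^\nu=\bar V_1^\nu(s_1).\tag{1}$$

For Markov policies this is the definition of Huang et al. (2023) with their parameter $\alpha=1$. We call $u$ a *target utility* if $u_h(s,a)=\mathbf 1\{s\in B_h\}$ for some sets $B_h$. In that case $\bar V^\nu$ is the probability of visiting the target at least once. Visiting the target does not end the episode.

An *instance* consists of an MDP, a utility, and finitely many normalized costs $c^i$ with thresholds $\tau_i\in(0,1]$. A policy is *safe* if $V^\nu_{c^i}\le\tau_i$ for all $i$.

**Assumption 1 (Feasibility).** The safety margin $\Delta=\max_\pi\min_i(\tau_i-V^\pi_{c^i})$ is positive.

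Let $\pi^{\rm s}$ be a Markov policy attaining this margin. We compare four optimal values.

| Symbol | Maximum of $\bar V$ over |
|---|---|
| $F_0$ | all policies |
| $F$ | safe policies |
| $M^\oplus$ | safe mixtures of Markov policies, whose components may be unsafe |
| $M$ | safe Markov policies |

Clearly $M\le M^\oplus\le F\le F_0$. Our answer is expressed through

$$\Phi(v,\Delta)=\frac{v\Delta}{\min\{1,v+\Delta\}}=\max\Big\{v\Delta,\ \frac{v\Delta}{v+\Delta}\Big\}.$$

## 3 The RELAY construction

### 3.1 Failure of the equivalent Markov policy

The obvious approach is to replace a good safe policy by an equivalent Markov policy. This preserves all costs, but it can destroy the truncated value.

**Proposition 1 (Non-concavity).** *For every $H\ge4$ there are an MDP, a target utility and deterministic Markov policies $\pi^\pm$ with $\bar V^{\pi^+}=\bar V^{\pi^-}=1$, such that every Markov policy equivalent to $\frac12\pi^+\oplus\frac12\pi^-$ has truncated value at most $3/\sqrt{H-1}$.*

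*This order is the worst possible: if a Markov policy $\mu$ is equivalent to a policy $\nu$, then $\bar V^\mu\ge\bar V^\nu/(4\sqrt H)$ for every utility.*

For $H>10$, the first statement contradicts Lemma 3 of Huang et al. (2023). The last equality in the induction step of their proof identifies $\mathbb E[u_h]+\alpha\mathbb E[\bar Q_{h+1}]$ with $\mathbb E[\bar Q_h]$. However, their $\bar Q_h$ is defined through the clipped quantity $\bar V_{h+1}$, which can be smaller.

### 3.2 Policy design

RELAY imitates a reference policy $\nu$ only until a stopping time. A *stopping rule* $z$ assigns a number in $[0,1]$ to every history. At step $h$, before acting, we stop with probability $z(\omega_h)$. Let $\sigma$ be the stopping step, with $\sigma=H+1$ if we never stop.

**Algorithm 1 (RELAY).** *Input:* a policy $\nu$, a stopping rule $z$, and a mode.

1. Compute $b=\mathbb P^\nu(\sigma\le H)$ and $q_h(s,a)=\mathbb P^\nu(s_h=s,\ a_h=a,\ \sigma>h)$.
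2. In mode I, where $\nu$ is arbitrary, set $\gamma=\Delta$. In mode II, where $\nu$ must be safe, set $\gamma=\Delta/(\Delta+b)$.
3. Set $y=\gamma q+(1-\gamma)d^{\pi^{\rm s}}$, and output any Markov policy $\mu$ satisfying

$$\mu_h(a|s)\sum_{a'}y_h(s,a')=y_h(s,a)\qquad\text{for all }h,s,a.\tag{2}$$

Trajectories that have stopped carry no weight in (2). They therefore cannot divert the trajectories that are still exploring. In exchange, we lose control of their cost, which can rise by at most $b$ in total. The weight on $\pi^{\rm s}$ pays for this rise.

### 3.3 Theoretical analysis

**Theorem 1 (Guarantee for Markov policies).** *Under Assumption 1,*

$$\text{(i)}\ \ M\ge\Delta F_0,\qquad\qquad\text{(ii)}\ \ M\ge\frac{F\Delta}{F+\Delta}.$$

*In particular, $M\ge\Phi(F,\Delta)$.*

The proof is in Appendix A. For a target utility, one stops at the first visit. For a general utility, one should stop where the recursion (1) for $\mu$ is clipped. Since $\mu$ itself depends on the stopping rule, we choose the two together by a fixed-point argument.

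**Remark 1.** For a target utility, $1/M$ and $1/F$ are the least expected numbers of safe episodes before the target is seen, without and with memory. Part (ii) reads

$$\frac1M\le\frac1F+\frac1\Delta .$$

Late in exploration, when little uncertainty remains and $F\ll\Delta$, Markov policies are therefore optimal up to a factor $1+F/\Delta$.

The fixed point can be avoided at a small loss.

**Proposition 2 (Explicit stopping rules).** *Let $\bar u(\omega_h)=\mathbb E^\nu[u_h\mid\omega_h]$ and $z=\bar u/(1+\bar u)$. Then RELAY is safe. Its truncated value is at least $\frac12\Delta\bar V^\nu$ in mode I and at least $\frac12\Delta\bar V^\nu/(\Delta+\bar V^\nu)$ in mode II. For a target utility, stopping at the first visit removes the factor $\frac12$.*

When $\nu$ is Markov, these policies are computed in one forward pass with $O(HS^2A)$ operations.

## 4 The ladder MDP

### 4.1 Instance design

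Theorem 1 charges a full unit of cost to every trajectory that reaches the target, which may seem wasteful. In an ordinary corridor, a Markov policy can advance until a fixed time and then retreat. To prevent this, we make each stage much faster than the preceding one. The arrival time at a stage is then too uncertain for the clock to tell whether the later stages have been completed.

Fix an integer $n\ge4$ and a real number $k\in[1,n]$. Put

$$\eta=k/n^2,\qquad\rho_j=(n+1)^{j-n-1},\qquad H=1+2n(n+1)^{n+1}.$$

The *ladder* has rungs $0,\dots,n$ and an absorbing failure state $\dagger$. It starts at rung 0 and has two actions.

- **Up**, at a rung $j<n$, moves to $j+1$ with probability $\rho_j$ and to $\dagger$ with probability $\eta\rho_j$. At rung $n$ it acts as down.
- **Down**, at a rung $j\ge1$, moves to $j-1$ with probability $\rho_j$. At rung 0 it does nothing.

With the remaining probability the state does not change. The target is rung $n$. The only nonzero cost is $c_H(\dagger,\cdot)=1$, so $V_c^\nu$ is the probability of failure.

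### 4.2 Theoretical analysis

**Proposition 3 (The clock cannot replace one bit).** *In the ladder, every Markov policy $\mu$ satisfies*

$$\bar V^\mu\le\big(1+7/\sqrt k\big)\,V^\mu_c .$$

*The policy that plays up until it first reaches rung $n$, and down afterwards, has $V_c\le k/n$ and $\bar V\ge1-(k+1)/n$.*

For $1\ll k\ll n$, one bit of memory makes the target nearly free. In contrast, every Markov policy fails almost as often as it reaches the target. Placing a risky entrance before the ladder gives the exact trade-off.

**Theorem 2 (Exact price of Markov policies).** *Let $v,\Delta\in(0,1]$ and $\varepsilon>0$. There is an instance with two actions, time-homogeneous transitions, one target state and one constraint of margin $\Delta$, in which*

$$F\ge(1-\varepsilon)v,\qquad M\le M^\oplus\le(1+\varepsilon)\Phi(v,\Delta).$$

*Consequently, for $v<1$, the infima over all instances with margin $\Delta$ and $F\ge v$ satisfy*

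$$\inf M=\inf M^\oplus=\Phi(v,\Delta).$$

Both proofs are in Appendix B.

**Remark 2.** With $k=1$ and $\tau=1/n$, the ladder has $F\ge1/2$ and $M^\oplus\le8/n$. Under a single constraint, the ratio $F/M$ can therefore be of order $S$ and of order $\log H/\log\log H$. By Proposition 1, it never exceeds $4\sqrt H$.

## 5 The termination rule of SWEET

SWEET has one constraint $(c,\tau)$, with margin $\Delta$ in the true model $P^*$, and a baseline policy $\pi^0$. It maintains an estimated model $\hat P$, a bonus $\hat b$, and one of the error functions

$$\mathtt U(\pi)=4\sqrt{\bar V^{\alpha,\pi}}\quad\text{(tabular)},\qquad\qquad\mathtt U(\pi)=\bar V^\pi+\zeta\quad\text{(low-rank)}.$$

Here the truncated values are computed from $(\hat P,\hat b)$, and $\zeta\ge0$ does not depend on $\pi$. The function $\bar V^{\alpha,\pi}$ is defined by (1) with $\bar V_{h+1}$ multiplied by $\alpha=1+1/H$.

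Let $\tilde\tau=\tau-\epsilon_0t$ and $\tilde\Delta=\Delta-\epsilon_0t$, where $\epsilon_0t$ is the budget that SWEET reserves for random actions. For parameters $\tilde\kappa,\mathtt T>0$, the following hold when it terminates:

- (a) $V^{\pi^0}_{\hat P,c}+\mathtt U(\pi^0)\le\tilde\tau-\tilde\kappa$.
- (b) $\mathtt U(\pi)\le\mathtt T$ for every Markov $\pi$ with $V^\pi_{\hat P,c}+\mathtt U(\pi)\le\tilde\tau$.

Planning requires $\mathtt U(\pi)\le\mathfrak U$ for *all* Markov policies, where $\mathfrak U$ is the target accuracy. This is the step for which Huang et al. use concavity. Theorem 1(i) can be used instead.

**Theorem 3 (Validity of the termination rule).** *Suppose that the state space and the bonus are finite, that $c$ is normalized under $\hat P$, and that $|V^\pi_{P^*,c}-V^\pi_{\hat P,c}|\le\mathtt U(\pi)$ for all Markov $\pi$. If (a) and (b) hold with $\mathtt T\le\tilde\kappa/8$, then*

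$$\max_\pi\mathtt U(\pi)\le\frac{2\mathtt T}{\sqrt{\tilde\Delta}}\quad\text{(tabular)},\qquad\qquad\max_\pi\mathtt U(\pi)\le\frac{4\mathtt T}{3\tilde\Delta}\quad\text{(low-rank)}.$$

The proof is in Appendix C. The published parameters satisfy $\mathfrak U\le\tilde\kappa/8$, so the theorem applies to both variants.

- *Low-rank-SWEET* has $\mathtt T=\Delta\mathfrak U/3$ and $\tilde\Delta\ge2\Delta/3$, which gives $\max\mathtt U\le\mathfrak U$.
- *Tabular-SWEET* has $\mathtt T=\Delta\mathfrak U/2$ and $\tilde\Delta=\Delta$, which also gives $\max\mathtt U\le\mathfrak U$. The larger threshold $\sqrt\Delta\,\mathfrak U/2$ already suffices.

Theorem 3 takes the validity of $\mathtt U$ as a hypothesis. It does not revisit the concentration or episode-counting arguments of Huang et al.

## 6 Related works

**Safe exploration.** The probability of reaching unknown states has driven exploration since Kearns & Singh (2002). Safety in every episode, given a baseline policy, is studied by Liu et al. (2021) for regret and by Huang et al. (2023) for reward-free learning. Mixing with a strictly safe policy is a standard device in these works. The EpsMix algorithm of Li et al. (2023) executes episodic mixtures of Markov policies. So does the algorithm of Zuo & Stradi (2026), whose regret has optimal dependence on the margins. These two works have additive objectives, for which this policy class loses nothing. Theorem 2 determines what the same class can lose for a truncated objective.

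**Memory in MDPs.** The closest results concern multi-objective reachability. Etessami et al. (2008) show that memoryless randomized policies suffice when the targets are absorbing. Otherwise one may need to remember which targets have been visited; see Delgrange et al. (2020). For target utilities, RELAY applies the classical occupancy-measure construction to trajectories stopped at the target. Markov or stationary policies are also known to be suboptimal for single-trial convex objectives (Mutti et al., 2022), max@$k$ objectives (Poiani et al., 2026) and subprocess constraints (Gan & Mandal, 2026). To our knowledge, no earlier work bounds the value of memory in terms of the safety margin.

**Techniques.** The factor 2 in Proposition 2 comes from a rent-or-buy argument. For stationary policies, the core of Proposition 3 resembles the Dirichlet-principle bound for birth–death chains (Lyons & Peres, 2016, Chapter 2). The added difficulty here is arbitrary dependence on time, which we handle by separating the time scales.

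## 7 Conclusion

We determined the worst-case truncated value of safe Markov policies, exactly, as a function of the unrestricted safe optimum and the safety margin. The same construction validates the termination rule of SWEET in finite MDPs, although the truncated value function is not concave. Our hard instance needs a very long horizon. We have not determined how the worst ratio $F/M$ under one constraint grows with $H$ alone, beyond the bounds in Remark 2.

# Supplementary Material

## A Analysis of RELAY and the truncated value function

We first prove three supporting lemmas, then Theorem 1, and then Propositions 1 and 2.

### A.1 Supporting lemmas

**Lemma 1 (Stopping representation).** *For every policy $\nu$,*

$$\bar V^\nu=\min_z\ \mathbb E^\nu\Big[\sum_{h<\sigma}u_h(s_h,a_h)+\mathbf 1\{\sigma\le H\}\Big].$$

*Proof.* At each history, one either pays 1 and stops, or pays $u_h$ and continues. Equation (1) is the backward recursion for this finite stopping problem. ∎

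For a target utility, the bracket is at least 1 on every trajectory that visits the target. Stopping at the first visit makes it equal to the indicator of a visit. This justifies the description of $\bar V^\nu$ in Section 2.2.

For a Markov policy $\mu$, the function $\bar V_h^\mu$ depends only on the current state. We write

$$f_h(s)=\bar V^\mu_h(s)=\min\{1,C_h(s)\},\qquad C_h(s)=\sum_a\mu_h(a|s)\big[u_h(s,a)+P_hf_{h+1}(s,a)\big].$$

Both $f$ and $C$ are continuous in $\mu$.

**Lemma 2 (Linearization and energy).** *Let $\mu$ be Markov, $p=\bar V^\mu$ and $X_h=f_h(s_h)$.*

*(i) There are weights $\theta_h(s)\in[0,1]$, equal to 1 whenever $C_h(s)\le1$, such that $f$ is the ordinary value function of $\mu$ for the utility $\theta u$.*

*(ii) $\mathbb E^\mu X_h\le p$ for all $h$, and $\sum_{h=1}^H\mathbb E^\mu(X_{h+1}-X_h)^2\le2p$.*

*Proof.* (i) Suppose $C_h(s)>1$. The expression $\sum_a\mu_h(a|s)[\theta u_h+P_hf_{h+1}](s,a)$ is at most 1 at $\theta=0$ and exceeds 1 at $\theta=1$. Choose $\theta_h(s)$ to make it equal to 1. Then $f$ satisfies the ordinary Bellman equation for $\theta u$ at every state.

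(ii) By (i), $e_h=X_h-\mathbb E^\mu[X_{h+1}\mid s_h]$ is nonnegative. Hence $\mathbb E^\mu X_h\le X_1=p$. Since $X_{H+1}=0$, we also have $\sum_h\mathbb E^\mu e_h=p$. Finally,

$$\mathbb E^\mu(X_{h+1}-X_h)^2=\mathbb E^\mu X_{h+1}^2-\mathbb E^\mu X_h^2+2\,\mathbb E^\mu[X_he_h].$$

Summing over $h$ and using $X_h\le1$ gives at most $2p-p^2$. ∎

**Lemma 3 (Properties of RELAY).** *For every stopping rule and in either mode, every output $\mu$ of Algorithm 1 is safe and satisfies*

$$\bar V^\mu\ge\gamma\,\mathbb E^\nu\Big[\sum_{h<\sigma}\theta_h(s_h)u_h(s_h,a_h)+f_\sigma(s_\sigma)\Big].\tag{3}$$

*Proof.* Let $\nu'$ follow $\nu$ before step $\sigma$ and follow $\mu$ from step $\sigma$ onward. Let $\lambda=\gamma\nu'\oplus(1-\gamma)\pi^{\rm s}$.

**Step 1: $\lambda$ is equivalent to $\mu$.** By construction,

$$d^\lambda_h(s,a)=y_h(s,a)+\gamma\,\mathbb P^{\nu'}(s_h=s,\ \sigma\le h)\,\mu_h(a|s).$$

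By (2), both terms are multiples of $\mu_h(\cdot|s)$ as functions of $a$. Thus $d_h^\lambda(s,a)=\mathbb P^\lambda(s_h=s)\,\mu_h(a|s)$. The two policies have the same initial state and kernels, so induction on $h$ gives $d^\lambda=d^\mu$.

**Step 2: safety.** Fix a constraint $(c,\tau)$. Step 1 gives

$$V_c^\mu\le\gamma V_c^{\nu'}+(1-\gamma)(\tau-\Delta).$$

In mode I, we have $V_c^{\nu'}\le1$ and $\tau\ge\Delta$. Hence $V_c^\mu\le\Delta+(\tau-\Delta)=\tau$.

In mode II, couple $\nu$ and $\nu'$ until step $\sigma$. Their costs agree when $\sigma=H+1$, and otherwise differ by at most 1. Hence $V_c^{\nu'}\le\tau+b$, and $V_c^\mu\le\tau-\Delta+\gamma(\Delta+b)=\tau$.

**Step 3: value.** By Lemma 2(i) and Step 1,

$$\bar V^\mu=V^\mu_{\theta u}=V^\lambda_{\theta u}\ge\gamma V^{\nu'}_{\theta u}.$$

From step $\sigma$ onward, $\nu'$ follows $\mu$, so its conditional expected remaining utility is $f_\sigma(s_\sigma)$. This gives (3). ∎

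### A.2 Proof of Theorem 1

We use Kakutani's theorem (1941): a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values.

**Step 1: choosing the stopping rule.** Fix $\nu$ and a mode. For a stopping rule $z$, let $\mathcal R(z)$ be the set of Markov policies satisfying (2). It is nonempty and convex. Its graph is closed because $b$, $q$, $\gamma$ and hence $y$ are continuous in $z$.

For a Markov policy $\mu$, let $\mathcal Z(\mu)$ be the set of stopping rules such that, at every history,

$$z(\omega_h)\,\big(1-C_h(s_h)\big)_+=0,\qquad\big(1-z(\omega_h)\big)\big(C_h(s_h)-1\big)_+=0.\tag{4}$$

This set is also nonempty and convex, and its graph is closed because $C$ is continuous in $\mu$. There are finitely many histories, so Kakutani's theorem applies to $(\mu,z)\mapsto\mathcal R(z)\times\mathcal Z(\mu)$. Let $(\mu,z)$ be a fixed point.

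**Step 2: evaluating the fixed point.** The following hold almost surely, by (4).

- If $h<\sigma$, then $z(\omega_h)<1$. So $C_h(s_h)\le1$ and $\theta_h(s_h)=1$.
- If $\sigma\le H$, then $z(\omega_\sigma)>0$. So $C_\sigma(s_\sigma)\ge1$ and $f_\sigma(s_\sigma)=1$.

Lemma 3 therefore shows that $\mu$ is safe and that

$$\bar V^\mu\ge\gamma W,\qquad W=\mathbb E^\nu\Big[\sum_{h<\sigma}u_h(s_h,a_h)+\mathbf 1\{\sigma\le H\}\Big].$$

Clearly $W\ge b$, and $W\ge\bar V^\nu$ by Lemma 1.

**Step 3: conclusion.** In mode I, take $\nu$ attaining $F_0$. Then $M\ge\Delta W\ge\Delta F_0$. In mode II, take a safe $\nu$ attaining $F$. Then

$$M\ge\frac{\Delta W}{\Delta+b}\ge\frac{\Delta W}{\Delta+W}\ge\frac{\Delta F}{\Delta+F}.\qquad∎$$

### A.3 Proof of Proposition 1

**Step 1: the example.** Let $n=H-1$. From the initial state, either action leads to a uniform point of the cycle $\mathbb Z_n$. On the cycle, actions $+$ and $-$ move one step in opposite directions. The target is the point 0. The constant policies $\pi^+$ and $\pi^-$ visit the whole cycle, so both have value 1.

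At each step $h\ge2$, their equal mixture has uniform occupancy on $\mathbb Z_n\times\{+,-\}$. An equivalent Markov policy is therefore a simple random walk of $n-1$ steps from a uniform start. By symmetry, its value is the expected number of points visited, divided by $n$. By the reflection principle, the expected maximal displacement in each direction is at most $\sqrt{n-1}$. The value is thus at most $(1+2\sqrt{n-1})/n\le3/\sqrt n$.

**Step 2: the general bound.** Use the notation of Lemma 2, and let $\sigma$ be the first step with $X_h=1$. Before $\sigma$ we have $\theta_h(s_h)=1$, so

$$\mathbb E^\nu\sum_{h<\sigma}u_h\le V^\nu_{\theta u}=V^\mu_{\theta u}=p.$$

If $\sigma\le H$, then $\sum_h|X_{h+1}^2-X_h^2|\ge1$, because $X_{H+1}=0$. Each pair $(s_h,s_{h+1})$ has the same law under $\nu$ and $\mu$. Cauchy–Schwarz and Lemma 2(ii) give

$$\mathbb P^\nu(\sigma\le H)\le\Big(\sum_h\mathbb E^\mu(X_{h+1}-X_h)^2\Big)^{1/2}\Big(\sum_h\mathbb E^\mu(X_{h+1}+X_h)^2\Big)^{1/2}\le\sqrt{2p\cdot4Hp}.$$

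By Lemma 1, $\bar V^\nu\le(1+\sqrt{8H})\,p\le4\sqrt H\,p$. ∎

### A.4 Proof of Proposition 2

Safety follows from Lemma 3. Condition on reaching $\omega_h$ without having stopped. Since $(1-z)\bar u=z$, the expected contribution of step $h$ to the bracket in (3) is

$$zf_h+(1-z)\theta_h\bar u=z(f_h+\theta_h)\ge z.$$

The inequality holds because $f_h=1$ or $\theta_h=1$. Summing over $h$ gives $\bar V^\mu\ge\gamma b$.

Let $b(\omega_h)$ be the probability of stopping at one of the steps $h,\dots,H$, given that $\omega_h$ is reached without stopping. Let $b^+$ be the conditional expectation of the same quantity at the next step. From $b=z+(1-z)b^+$ we obtain $b-b^+=\bar u(1-b)$.

We show $\bar V_h^\nu(\omega_h)\le2b(\omega_h)$ by backward induction. This is immediate if $b\ge1/2$. Otherwise $\bar u\le2(b-b^+)$, and so $\bar V_h^\nu\le\bar u+2b^+\le2b$. At the initial history this gives $b\ge\bar V^\nu/2$. Both bounds follow, since $\gamma b$ is increasing in $b$ in either mode.

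For a target utility, stopping at the first visit gives $b=\bar V^\nu$, and $f_\sigma(s_\sigma)=1$ whenever $\sigma\le H$. Then (3) gives $\bar V^\mu\ge\gamma\bar V^\nu$. ∎

## B Analysis of the ladder MDP

### B.1 Proof of Proposition 3

Fix a Markov policy $\mu$, and take expectations under $\mu$. Here $f_h(j)$ is the probability of visiting rung $n$ during steps $h,\dots,H$ from $s_h=j$, and $f_h(\dagger)=0$. Write $X_h=f_h(s_h)$, $p=\bar V^\mu$ and $\phi=V^\mu_c$. Sums over $h$ run from 1 to $H-1$.

Let $\xi_h$ be $+1$ if the transition at step $h$ climbs a rung, $-1$ if it descends a rung, and 0 otherwise. Let $N=\sum_h\mathbb P(\xi_h=1)$ be the expected number of climbs. At every step, the conditional probability of entering $\dagger$ is $\eta$ times that of climbing. Hence

$$\phi=\eta N.\tag{5}$$

**Step 1: a flux identity.** Let $L$ be the last step at which the trajectory is at rung $n$, with $L=0$ if there is none. Since $\dagger$ is absorbing, no failure precedes $L$. Therefore $\sum_h\xi_h\mathbf 1\{L\ge h+1\}=n\mathbf 1\{L\ge1\}$. Because $\mu$ is Markov, $\mathbb P(L\ge h+1\mid\omega_{h+1})=X_{h+1}$. Taking expectations gives

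$$np=\sum_h\mathbb E[\xi_hX_{h+1}].\tag{6}$$

**Step 2: lower rungs vary slowly.** From a rung $j<n$, the probability of moving to another rung is at most $\rho_j$. Hence

$$f_h(j)\le f_{h+1}(j)+\rho_j.\tag{7}$$

Define $G_h(j)=\sum_{i<j}f_h(i)$ and $G_h(\dagger)=0$, and put $D_h=G_h(s_h)-G_{h+1}(s_h)$. Then $D_h=0$ when $s_h\in\{0,\dagger\}$. When $s_h=j\ge1$, inequality (7) gives

$$D_h\le\sum_{i<j}\rho_i\le\rho_j/n.$$

At such a rung, $\xi_h\ne0$ with probability exactly $\rho_j$ under either action. A trajectory starting at rung 0 has no more descents than climbs. Therefore

$$\sum_h\mathbb E D_h\le\frac1n\sum_h\mathbb P(\xi_h\neq0)\le\frac{2N}{n}.\tag{8}$$

**Step 3: the flux almost telescopes.** Put $\delta_h=G_{h+1}(s_{h+1})-G_h(s_h)$. Since $G_1(0)=0$ and $G_H\equiv0$, we have $\sum_h\delta_h=0$ on every trajectory. Also,

$$\delta_h+D_h=G_{h+1}(s_{h+1})-G_{h+1}(s_h).$$

There are four kinds of transition.

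| Transition | $\xi_hX_{h+1}$ | $\delta_h+D_h$ |
|---|---|---|
| no change | $0$ | $0$ |
| $j\to j-1$ | $-X_{h+1}$ | $-f_{h+1}(j-1)=-X_{h+1}$ |
| $j\to j+1$ | $X_{h+1}$ | $f_{h+1}(j)\ge X_h-1/n$, by (7) |
| $j\to\dagger$ | $0$ | $-G_{h+1}(j)\ge-n$ |

In all four cases,

$$\xi_hX_{h+1}\le\delta_h+D_h+\mathbf 1\{\xi_h=1\}\Big(X_{h+1}-X_h+\frac1n\Big)+n\mathbf 1\{s_h\ne\dagger,\ s_{h+1}=\dagger\}.\tag{9}$$

**Step 4: conclusion for Markov policies.** By Cauchy–Schwarz and Lemma 2(ii),

$$\sum_h\mathbb E\big[\mathbf 1\{\xi_h=1\}(X_{h+1}-X_h)\big]\le\sqrt{2pN}.$$

Sum (9) over $h$, take expectations, and use (6) and (8). This gives

$$np\le\frac{3N}{n}+\sqrt{2pN}+n\phi .$$

By (5), $N=n^2\phi/k$. Dividing by $n$ yields

$$p\le\Big(1+\frac3k\Big)\phi+\sqrt{\frac{2p\phi}{k}}.\tag{10}$$

Since $k\ge1$ and $\sqrt{2p\phi}\le p/4+2\phi$, inequality (10) implies $p\le8\phi$. Substituting this into the square root gives

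$$p\le\Big(1+\frac3k+\frac4{\sqrt k}\Big)\phi\le\Big(1+\frac7{\sqrt k}\Big)\phi.$$

**Step 5: the one-bit policy.** On each of the $n$ rungs that it must leave on the way up, this policy fails with probability at most $\eta$. It cannot fail afterwards. Its cost is thus at most $n\eta=k/n$.

Without a time limit, the expected number of transitions before it reaches rung $n$ or $\dagger$ is at most $\sum_{j<n}1/\rho_j\le2(n+1)^{n+1}$. By Markov's inequality, it needs more than $H-1$ transitions with probability at most $1/n$. Its value is therefore at least $1-(k+1)/n$. ∎

### B.2 Proof of Theorem 2

Let $m=\min\{1,v+\Delta\}$ and $\beta=v/m\in(0,1]$, so that $\Phi(v,\Delta)=\beta\Delta$. Take the ladder with $k=\sqrt n$, and set $\varepsilon_n=7n^{-1/4}$.

Add one step before the ladder, with a new initial state. There, down leads to an absorbing state with no cost and no utility. Up leads to rung 0 with probability $\beta$ and to $\dagger$ otherwise. The cost remains the indicator of $\dagger$ at the last step, and the threshold is $\tau=\Delta$. A zero-cost policy exists, so the margin is exactly $\Delta$.

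**Step 1: Markov policies and their mixtures.** Suppose a Markov policy plays up with probability $g$ at the first step. Let $p$ and $\phi$ be its value and cost inside the ladder. Its overall value is $g\beta p$. By Proposition 3 and $p\le1$, its overall cost satisfies

$$g(1-\beta+\beta\phi)\ge\frac{gp}{1+\varepsilon_n}.$$

Thus every Markov policy, safe or not, satisfies $\bar V\le(1+\varepsilon_n)\beta V_c$. Here both $\bar V$ and $V_c$ are probabilities of events, so the inequality extends to mixtures. Hence $M^\oplus\le(1+\varepsilon_n)\beta\Delta$.

**Step 2: a policy with memory.** Let $r=\Delta/(\Delta+n^{-1/2})$. Play up with probability $rm$ at the first step, and then use the one-bit policy. Since $m-v\le\Delta$, the cost is at most

$$r\big(m-v+vn^{-1/2}\big)\le\Delta.$$

The value is at least $rv(1-2n^{-1/2})$. Taking $n$ large proves the first claim.

**Step 3: the infima.** The function $\Phi$ is continuous and increasing in its first argument. Theorem 1 therefore bounds both infima below by $\Phi(v,\Delta)$. For the reverse inequality, apply the first claim to $v'\in(v,1]$ with $\varepsilon=1-v/v'$, and let $v'\downarrow v$. ∎

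## C Analysis of the termination rule

### C.1 Supporting lemma

**Lemma 4.** *For any finite MDP, cost $c$ and number $r$, the set of Markov policies with $V_c^\pi<r$ is connected.*

*Proof.* The map $\pi\mapsto d^\pi$ is continuous on the compact set of Markov policies, so it is a closed map. Its image is convex, because mixtures have equivalent Markov policies. Its fiber over $d$ is the convex set defined by $\pi_h(a|s)\sum_{a'}d_h(s,a')=d_h(s,a)$.

The set in question is the preimage of a convex set $K$ of occupancy measures. Suppose it splits into two disjoint nonempty relatively closed parts. Each fiber is connected, so it lies in one part. The images of the two parts then split $K$ in the same way, which is impossible. ∎

### C.2 Proof of Theorem 3

All policies in this proof are Markov. Since $\mathtt U$ is continuous, the set $\mathcal G=\{\pi:\mathtt U(\pi)\le\mathtt T\}$ is closed. It contains $\pi^0$ by (a) and (b). Condition (a) also gives $V^{\pi^0}_{P^*,c}\le\tilde\tau-\tilde\kappa$. Hence $\tilde\Delta\ge\tilde\kappa\ge8\mathtt T$.

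**Step 1: policies with slack have small error.** Define

$$\mathcal O_1=\{\pi:V^\pi_{\hat P,c}<\tilde\tau-\mathtt T\},\qquad\mathcal O_2=\{\pi:V^\pi_{P^*,c}<\tilde\tau-2\mathtt T\}.$$

Both sets contain $\pi^0$, and both are connected by Lemma 4. Every $\pi\in\mathcal G\cap\mathcal O_i$ satisfies $V^\pi_{\hat P,c}+\mathtt U(\pi)<\tilde\tau$. This strict inequality persists in a neighborhood of $\pi$, which then lies in $\mathcal G$ by (b). So $\mathcal G\cap\mathcal O_i$ is nonempty, open and closed in $\mathcal O_i$. It follows that $\mathcal O_1\cup\mathcal O_2\subseteq\mathcal G$.

**Step 2: the estimated model has a large margin.** A policy that minimizes the true cost has true cost $\tilde\tau-\tilde\Delta$, so it lies in $\mathcal O_2\subseteq\mathcal G$. Its estimated cost is therefore at most $\tilde\tau-\tilde\Delta+\mathtt T$.

Apply Theorem 1(i) in the model $\hat P$, with utility $\hat b$ and thresholds increasing to $\tilde\tau-\mathtt T$ from below. The resulting policies lie in $\mathcal O_1\subseteq\mathcal G$. The limit of their margins is at least $\tilde\Delta-2\mathtt T\ge\frac34\tilde\Delta$. Therefore

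$$\max_{\pi\in\mathcal G}\bar V^\pi\ge\tfrac34\tilde\Delta\,\max_\pi\bar V^\pi.\tag{11}$$

**Step 3: the two error functions.** In the low-rank case, (11) and $\tilde\Delta\le1$ give

$$\mathtt T\ge\tfrac34\tilde\Delta\max_\pi\bar V^\pi+\zeta\ge\tfrac34\tilde\Delta\max_\pi\mathtt U(\pi).$$

In the tabular case, backward induction gives $\bar V^\pi\le\bar V^{\alpha,\pi}\le\alpha^H\bar V^\pi\le e\bar V^\pi$. By (11),

$$\mathtt T^2\ge16\max_{\pi\in\mathcal G}\bar V^\pi\ge\frac{3\tilde\Delta}{4e}\max_\pi\mathtt U(\pi)^2\ge\frac{\tilde\Delta}{4}\max_\pi\mathtt U(\pi)^2 .$$

Rearranging proves both bounds. ∎
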